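# On the optimality of realized covariance for all functionals of high dimensional integrated covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-dimensional diffusion is observed at $n$ times, and a function $T(\Sigma)$ of its integrated covariance (ICV) matrix is to be estimated. The covolatility process is only assumed to be bounded and adapted. For every continuous $T$, every metric loss and all $p=O(n)$, we characterize the minimax risk by a Gaussian modulus of continuity of $T$. The upper and lower bounds match up to constants free of $T$, $p$ and $n$, an exponentially small term, and an arbitrarily small enlargement of the parameter set. When $p/n$ is below a constant, substituting the realized covariance (RCV) matrix for $\Sigma$ is rate optimal for all $T$ simultaneously. Three consequences follow. If $p/n\to y>0$, the mean is the only continuous feature of the spectral distribution of the ICV matrix that can be estimated consistently. If $p\to\infty$ and $p/n\to0$, the uncorrected eigenvalues of the RCV matrix are minimax including the constant. Finally, the optimal rate for a single regression coefficient is $\sqrt{p/n}$ rather than $1/\sqrt n$.

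*Key words and phrases.* High dimension, high frequency, integrated covariance matrix, leverage effect, minimax risk, realized covariance matrix.

## 1. Introduction

### 1.1. Background

Let the log prices of $p$ assets follow
$$dX_t=\Theta_t\,dW_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion with respect to a filtration $(\mathcal F_t)$ and the covolatility process $\Theta$ is progressively measurable. Drift is discussed in Remark 4. Write $c_t=\Theta_t\Theta_t^T$ for the spot covariance. We observe the returns $x_\ell=X_{\ell/n}-X_{(\ell-1)/n}$, $1\le\ell\le n$. The *integrated covariance* (ICV) and *realized covariance* (RCV) matrices are
$$\Sigma=\int_0^1c_t\,dt,\qquad S=\sum_{\ell=1}^nx_\ell x_\ell^T .$$

Applications usually call for a nonlinear function $T(\Sigma)$, such as the eigenvalues, a regression coefficient or the smallest attainable portfolio variance. For fixed $p$ one uses $T(S)$ [Barndorff-Nielsen and Shephard (2004)]. For large $p$ this estimator is badly biased, and the basic question is when something better exists.

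### 1.2. Corrections from random matrix theory

If $c_t$ is constant, the returns are i.i.d. and much better estimators are available. The spectral distribution of $\Sigma$ can be recovered when $p/n\to y>0$ [El Karoui (2008), Ledoit and Wolf (2015), Kong and Valiant (2017)]. Sufficiently smooth functionals can be estimated at rate $n^{-1/2}$ when $p\le n^\alpha$, $\alpha<1$ [Koltchinskii (2021)].

Zheng and Li (2011) brought such corrections to stochastic volatility. Their class $\mathcal C$ consists of the processes with $\Theta_t=\gamma_t\Lambda$ and $\gamma_t$ scalar. If $\gamma$ depends on few coordinates of $W$, their time-variation adjusted RCV matrix obeys the Marčenko–Pastur equation, which can be inverted.

Later work treats shrinkage [Lam, Feng and Hu (2017)], noise [Xia and Zheng (2018)] and minimum portfolio risk [Cai, Hu, Li and Zheng (2020)] under related restrictions. Heinrich and Podolskij (2014) and Mei, Wang and Yao (2023) find the limiting spectrum of $S$ for some models outside $\mathcal C$ with independent returns. Ding and Zheng (2024) show that BEKK dynamics distort the sample spectrum, and correct for this within that model.

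### 1.3. Back to adapted covolatility

Zheng and Li asked whether the spectrum of a nonsparse ICV matrix can be inferred, and they doubted that the spectrum of $S$ could be described without structure on $\Theta$. Liu, Liu, Liu and Zhou (2025) still list the general relation between the two spectra as unknown.

A separate literature does allow general adapted covolatility, subject to bounds or moment conditions [Wang and Zou (2010), Fan, Li and Yu (2012), Christensen, Nielsen and Podolskij (2023)]. It works with concentration inequalities rather than spectral corrections. The lower bounds known to us in that literature, such as those of Tao, Wang and Zhou (2013), come from constant covolatility, so they cannot tell whether the corrections extend.

We determine what is possible in the general model, for all targets at once. Theorem 1 states, roughly, that
$$\inf_{\widehat T}\sup_X E\,d\big(\widehat T,T(\Sigma)\big)\ \asymp\ E\sup_A d\big(T(A+G/\sqrt n),T(A)\big),\tag{1.2}$$
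where $G$ is a symmetric Gaussian matrix. The supremum over $A$ is *inside* the expectation. This is because early returns leave the early covariance uncertain in a random direction, and later covolatility can move $\Sigma$ to the point where $T$ is most sensitive to that direction. The right side of (1.2) also bounds the risk of $T(S)$ when $p/n$ is small, so no correction improves its order.

Several ingredients have precedents. Moduli of continuity characterize minimax rates in Donoho and Liu (1991), where the perturbation is deterministic. Redrawing a latent variable from its posterior is the device behind the time series models of Pitt, Chatfield and Walker (2002). Completing a martingale to a Gaussian vector is an argument attributed to Maurey; see Eldan and Lehec (2014). The cost of choosing a target after seeing the data is familiar from adaptive data analysis [Russo and Zou (2016)].

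Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notation.* For matrices, $\|A\|$ is the spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|_F^2=\langle A,A\rangle$. The set of symmetric $p\times p$ matrices with eigenvalues in $[a,b]$ is $\mathcal S[a,b]$. For symmetric $A$, $F^A$ is the empirical spectral distribution, and $|A|_q=(p^{-1}\sum_j|\lambda_j(A)|^q)^{1/q}$, with $|A|_\infty=\|A\|$. The Wasserstein distance of order $q$ is $d_q$. Throughout, $G$ is a GOE matrix: it is symmetric, centered and Gaussian, with $\operatorname{Var}\langle A,G\rangle=2\|A\|_F^2$ for symmetric $A$. Positive constants $c,C$ may differ between occurrences.

## 2. Main results

### 2.1. Dependence of the ICV spectrum on unobservable feedback

The difficulty is already present next to the constant covolatility model.

**Proposition 1.** *Let $p/n\to y\in(0,\infty)$ and $0<a<b$. Let $\Lambda_p\in\mathcal S[a,b]$ be nonrandom, with $F^{\Lambda_p}$ converging to a law $H$ that is not a point mass. Put $\Sigma_1=O\Lambda_pO^T$, where $O$ is a Haar orthogonal matrix independent of $W$, and put $N=\lfloor n/2\rfloor$. Consider two processes:*

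*(a) $c_t=\Sigma_1$ for all $t$;*

*(b) $c_t=\Sigma_1$ for $t<N/n$ and $c_t=\Sigma_2$ afterwards, where $\Sigma_2$ is a fresh draw from the conditional law of $\Sigma_1$ given $x_1,\dots,x_N$.*

*The returns $(x_1,\dots,x_n)$ have exactly the same law under (a) and (b). Under (a), $F^\Sigma\to H$, whereas under (b),*
$$\limsup E\int x^2\,dF^\Sigma(x)<\int x^2\,dH(x).$$
*Hence no estimator of $F^\Sigma$ is consistent under both.*

**Remark 1.** In (b), the afternoon covariance depends on the past only through the morning's RCV matrix. Process (a) is in class $\mathcal C$ and process (b) is not, yet no test distinguishes them. Placing the example in $\lceil\epsilon p\rceil$ coordinates shows that dependence on any fixed fraction of the coordinates of $W$ is enough to prevent consistency.

### 2.2. The class $\mathcal P$ and the Gaussian modulus

Fix $0\le L_0<L<\infty$.

**Definition 1.** The class $\mathcal P$ consists of all processes (1.1), on any filtered probability space, with $c_t\in\mathcal S[L_0,L]$ for all $t$. For a set $\mathcal A$ of matrices, $\mathcal P(\mathcal A)$ is the subclass with $\Sigma\in\mathcal A$ almost surely. For a map $T$ into a metric space with metric $d$, the minimax risk is
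$$R_n(\mathcal A)=\inf_{\widehat T}\sup_{X\in\mathcal P(\mathcal A)}E\,d\big(\widehat T,T(\Sigma)\big).$$
The infimum is over all estimators based on $x_1,\dots,x_n$.

**Definition 2.** The *Gaussian modulus* of $T$ on $\mathcal A$ is $\rho_n(\mathcal A)=E\,\omega_{\mathcal A}(G/\sqrt n)$, where
$$\omega_{\mathcal A}(\Delta)=\sup\big\{d(T(A),T(B)):A,B\in\mathcal A,\ A-B=r\Delta\text{ for some }r\in[0,1]\big\}.$$

### 2.3. A minimax theorem for arbitrary functionals

Let $\mathcal A^\eta$ be the set of symmetric matrices within spectral distance $\eta$ of $\mathcal A$.

*Assumptions:*

(A.i) $\mathcal A$ is a nonempty compact convex subset of $\mathcal S[a,b]$, and $\eta>0$ satisfies $L_0<a-\eta$ and $b+\eta<L$;

(A.ii) $T$ is a continuous map from $\mathcal A^\eta$ into a separable metric space, and $D$ is the diameter of its range;

(A.iii) $p\le\bar y n$ for a constant $\bar y<\infty$.

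**Theorem 1.** *There are $C<\infty$ and $y_0>0$, depending only on $L_0,L,a,b,\eta,\bar y$, such that the following hold under (A.i)–(A.iii).*

*(i) The Gaussian modulus is a lower bound:*
$$\rho_n(\mathcal A)\le C\{R_n(\mathcal A^\eta)+De^{-n/C}\}.$$

*(ii) It is also an upper bound, attained by an estimator that depends only on $S$:*
$$R_n(\mathcal A)\le C\{\rho_n(\mathcal A^\eta)+De^{-n/C}\}.$$

*(iii) If $p\le y_0n$, the plug-in estimator is rate optimal:*
$$\sup_{X\in\mathcal P(\mathcal A)}E\,d\big(T(S),T(\Sigma)\big)\le C\{R_n(\mathcal A^\eta)+De^{-n/C}\}.$$
*Here $T(S)$ is any fixed point of $T(\mathcal A)$ when $S\notin\mathcal A^\eta$.*

**Remark 2.** The processes used for (i) have $C^\infty$ spot covariance paths, with derivative bounds free of $p$ and $n$. They react to the past only once, and only through observed returns. The interval $[L_0,L]$ may be arbitrarily short. So neither smoothness nor a small fixed bound on the time variation changes the rates.

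**Remark 3.** The theorem can be applied to $\Sigma_0^{-1/2}X$ for any nonrandom positive definite $\Sigma_0$. It therefore covers the classes $L_0\Sigma_0\le c_t\le L\Sigma_0$, in which $\Sigma_0$ may contain strong factors.

### 2.4. Rates for particular functionals

For a real, continuously differentiable $T$, let
$$w(\mathcal A)=E\sup_{A\in\mathcal A}|\langle\nabla T(A),G\rangle|$$
be the Gaussian width of its set of gradients.

**Corollary 1.** *(i) Under (A.i)–(A.iii), such a $T$ satisfies $\rho_n(\mathcal A)\le w(\mathcal A)/\sqrt n$. If $T$ is convex or concave, then also $w(\mathcal A)/\sqrt n\le C\rho_n(\mathcal A^\eta)$ for $n\ge C$.*

*(ii) Let $L_0<a<b<L$ and $3\le p\le\bar yn$. For large $n$, $R_n(\mathcal S[a,b])$ has the order given in the middle column below.*

| Target | Minimax rate | Attainable for constant $c_t$, $\bar y<1$ |
|---|---|---|
| $\langle B,\Sigma\rangle$, $B$ symmetric | $\lVert B\rVert_F/\sqrt n$ | $\lVert B\rVert_F/\sqrt n$ |
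| $p^{-1}\log\det\Sigma$ | $\sqrt{p/n}$ | $1/\sqrt{np}$ |
| $u^T\Sigma^{-1}u$, $u$ a unit vector | $\sqrt{p/n}$ | $1/\sqrt n$ |
| $-(\Sigma^{-1})_{12}/(\Sigma^{-1})_{11}$ | $\sqrt{p/n}$ | $1/\sqrt n$ |

*The rate is also $\sqrt{p/n}$ for $\lambda_{\max}(\Sigma)$, and for $F^\Sigma$ under any $d_q$.*

The last column is classical Wishart theory and is shown for comparison. For $u=(1,\dots,1)^T/\sqrt p$, the third target is the reciprocal of $p$ times the minimum portfolio variance. The fourth is the coefficient of asset 2 when asset 1 is regressed on all the others. For both, root-$n$ estimation fails as soon as $p\to\infty$.

The next result shows how the rate changes as the amount of feedback grows. One bit per asset produces the full effect.

**Proposition 2.** *Let $L_0<a<b<L$, $2\le p\le\sqrt n$ and $m\ge2$. Consider the processes in $\mathcal P(\mathcal S[a,b])$ for which $\Sigma$ belongs to an $\mathcal F_0$-measurable list of $m$ matrices. For large $n$, the minimax risk for $u^T\Sigma^{-1}u$ over this class has order*
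$$\sqrt{\min(\log m,\,p)/n}.$$

### 2.5. The spectrum of the ICV matrix

In the proportional regime, the estimable features of the spectrum can be described completely.

**Theorem 2.** *Let $p/n\to y\in(0,\infty)$, and let $\varphi$ be a weakly continuous real function on the probability measures on $[L_0,L]$. Then $\varphi(F^\Sigma)$ has an estimator that is consistent along every sequence of processes in $\mathcal P$ if and only if $\varphi(H)$ depends on $H$ only through $\int x\,dH(x)$.*

Below that regime we obtain the exact constant. Let $\kappa_q$ be the $L^q$ norm of a semicircle variable on $[-2,2]$, so that $\kappa_1=8/(3\pi)$, $\kappa_2=1$ and $\kappa_\infty=2$.

**Theorem 3.** *Let $p\to\infty$, $p/n\to0$ and $1\le q\le\infty$. Then*
$$\inf_{\widehat F}\sup_{X\in\mathcal P}E\,d_q(\widehat F,F^\Sigma)\ \sim\ \sup_{X\in\mathcal P}E\,d_q(F^S,F^\Sigma)\ \sim\ L\kappa_q\sqrt{p/n}.$$

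**Remark 4.** All lower bounds remain valid if drift is allowed. A drift with bounded coordinates changes the matrix of returns by $O(\sqrt{p/n})$ in Frobenius norm, and hence changes $S$ by $O(n^{-1/2})$ in expected $|\cdot|_2$ norm. It therefore affects neither Theorem 2 nor the case $q\le2$ of Theorem 3.

## 3. Proofs

### 3.1. Preliminaries

If $Z$ is a $p\times k$ standard Gaussian matrix and $r\ge0$, then
$$P(\|Z\|>\sqrt p+\sqrt k+r)\le e^{-r^2/2},\qquad P(\|G\|>2\sqrt p+r)\le2e^{-r^2/4};\tag{3.1}$$
see Davidson and Szarek (2001). With $K=2\sqrt{\bar y}+2$, it follows that $\|G\|\le K\sqrt n$ outside an event of probability $2e^{-n}$.

As $p\to\infty$, the ordered eigenvalues of $G/\sqrt p$ approach the corresponding semicircle quantiles, uniformly and in probability. This follows from Wigner's theorem and (3.1). By Bai and Yin (1988) and (3.1), the same holds for $\sqrt{k/p}\,(ZZ^T/k-I)$ when also $p/k\to0$. We shall also use the Lidskii–Mirsky inequality $d_q(F^A,F^B)\le|A-B|_q$ [Bhatia (1997), Chapter III].

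For compact $\mathcal A$, define
$$\omega^\circ_{\mathcal A}(\Delta)=\max\{d(T(A),T(B)):A,B\in\mathcal A,\ A-B=\Delta\},$$
with value $0$ if there is no such pair. Both $\omega^\circ_{\mathcal A}$ and $\omega_{\mathcal A}$ are even and upper semicontinuous.

**Lemma 1.** *Let $\mathcal A$ be compact and convex, let $k$ be a positive integer, and suppose $\|\Delta_1\|+\|\Delta_2\|\le\eta$. Then*
$$\omega^\circ_{\mathcal A}\big(k(\Delta_1+\Delta_2)\big)\le k\{\omega^\circ_{\mathcal A^\eta}(\Delta_1)+\omega^\circ_{\mathcal A^\eta}(\Delta_2)\}.$$

*Proof.* Given a pair $A,B$ with this difference, go from $B$ to $A$ by adding $\Delta_1$ and $\Delta_2$ alternately. Every second point lies on the segment $[B,A]\subset\mathcal A$, and the others lie in $\mathcal A^\eta$. Apply the triangle inequality. ∎

For $X\in\mathcal P$, put
$$Y_t=X_t-X_{\lfloor nt\rfloor/n},\qquad\Xi_t=\int_0^tY_rY_r^T\,dr,\qquad M_t=\int_0^t(Y_r\,dX_r^T+dX_r\,Y_r^T).$$
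Itô's formula gives $M_1=S-\Sigma$. For symmetric $A$, the quadratic variation of $\langle A,M\rangle$ satisfies
$$[\langle A,M\rangle]_t=4\int_0^tY_r^TAc_rAY_r\,dr\le4L\operatorname{tr}(A\Xi_tA).\tag{3.2}$$
Since $E\,\Xi_1\le LI/(2n)$, it follows that
$$E\langle A,S-\Sigma\rangle^2\le2L^2\|A\|_F^2/n.\tag{3.3}$$

**Lemma 2.** *Let $\theta>0$ and $\sigma=\sqrt{2L\theta}$. On an extension of the probability space there are GOE matrices $G_+$ and $G_-$, each independent of $\mathcal F_0$, such that*
$$S-\Sigma=\frac{\sigma}{2\sqrt n}(G_++G_-)\qquad\text{on }\{\|\Xi_1\|<\theta/n\}.$$

*Proof.* Let $\varsigma=1\wedge\inf\{t:\|\Xi_t\|\ge\theta/n\}$. By (3.2), the quadratic form
$$A\mapsto2\sigma^2\|A\|_F^2/n-[\langle A,M\rangle]_\varsigma$$
is nonnegative. Given $\mathcal F_1$, let $Z$ be a centered Gaussian symmetric matrix with this covariance form. Then
$$E\big(e^{i\langle A,M_\varsigma\pm Z\rangle}\mid\mathcal F_0\big)=e^{-\sigma^2\|A\|_F^2/n}\,E\big(e^{i\langle A,M_\varsigma\rangle+[\langle A,M\rangle]_\varsigma/2}\mid\mathcal F_0\big)=e^{-\sigma^2\|A\|_F^2/n},$$
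because the exponential local martingale is bounded. Take $G_\pm=\sqrt n(M_\varsigma\pm Z)/\sigma$. ∎

**Lemma 3.** *Uniformly over $\mathcal P$:*

*(i) $P\{\|\Xi_1\|\ge8L(2+3p/n)/n\}\le e^{-n}$;*

*(ii) if $p/n\to0$ and $\delta>0$, then $P\{\|\Xi_1\|\ge(1+\delta)L/(2n)\}\le e^{-c(\delta)n}$ for large $n$.*

*Proof.* For a unit vector $u$, let
$$\chi_\ell=\frac{n^2}{L}\int_{(\ell-1)/n}^{\ell/n}(u^TY_t)^2dt,$$
so that $u^T\Xi_1u=Ln^{-2}\sum_\ell\chi_\ell$. Write $E_\ell$ for expectation given $\mathcal F_{(\ell-1)/n}$. Then $E_\ell\chi_\ell\le1/2$.

On the $\ell$th interval, $E_\ell e^{\lambda u^TY_t}\le e^{\lambda^2L/(2n)}$. Integrating over $\lambda\sim N(0,n/(2L))$ gives $E_\ell e^{n(u^TY_t)^2/(4L)}\le\sqrt2$. Jensen's inequality then gives $E_\ell e^{\chi_\ell/4}\le\sqrt2$. Hence
$$P\Big(\sum_\ell\chi_\ell\ge4(2n+3p)\Big)\le2^{n/2}e^{-2n-3p}.$$

The unit sphere has an $\epsilon$-net with at most $(1+2/\epsilon)^p$ points, and $\|\Xi_1\|$ is at most $(1-2\epsilon)^{-1}$ times the maximum of $u^T\Xi_1u$ over the net. Taking $\epsilon=1/4$ proves (i).

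The two moment bounds also give $E_\ell e^{\lambda\chi_\ell}\le e^{\lambda/2+C\lambda^2}$ for $0\le\lambda\le1/8$. So $P\{\sum_\ell\chi_\ell\ge(1+\delta/2)n/2\}$ is exponentially small in $n$. A net with small fixed $\epsilon$ has $e^{o(n)}$ points, and (ii) follows. ∎

### 3.2. Proof of Proposition 1

The pairs $(\Sigma_1,(x_\ell)_{\ell\le N})$ and $(\Sigma_2,(x_\ell)_{\ell\le N})$ have the same law. Therefore so do the full samples under (a) and (b).

Let $U=n\sum_{\ell\le N}x_\ell x_\ell^T$, $\bar\Sigma=E(\Sigma_1\mid U)$ and $e_p^2=p^{-1}E\|\Sigma_1-\bar\Sigma\|_F^2$. Under (b), $\Sigma_1$ and $\Sigma_2$ are conditionally i.i.d., so
$$E\,p^{-1}\operatorname{tr}\Sigma^2=p^{-1}\operatorname{tr}\Lambda_p^2-2\frac Nn\Big(1-\frac Nn\Big)e_p^2.$$
It remains to show that $\liminf e_p>0$.

The posterior of $\Sigma_1$ has density proportional to $\exp\{-\operatorname{tr}(\Sigma_1^{-1}U)/2\}$ with respect to its rotation invariant prior. Let $\Gamma$ be skew-symmetric, write $[A,B]=AB-BA$, and put $\Phi=[U,\Sigma_1^{-1}]/2$. Integration by parts along $\Sigma_1\mapsto e^{t\Gamma}\Sigma_1e^{-t\Gamma}$, applied to the function $\langle[\Gamma,\bar\Sigma],\Sigma_1-\bar\Sigma\rangle$, gives
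$$\|[\Gamma,\bar\Sigma]\|_F^2=E\big\{\langle[\Gamma,\bar\Sigma],\Sigma_1-\bar\Sigma\rangle\langle\Gamma,\Phi\rangle\mid U\big\}.$$
Sum over an orthonormal basis of skew-symmetric matrices. The left side becomes $\sum_{j<k}(\lambda_j(\bar\Sigma)-\lambda_k(\bar\Sigma))^2$. With $\bar\lambda=p^{-1}\operatorname{tr}\Lambda_p$, we obtain
$$p\|\bar\Sigma-\bar\lambda I\|_F^2=E\big\{\langle[\Phi,\bar\Sigma],\Sigma_1-\bar\Sigma\rangle\mid U\big\}.$$

The left side has mean $p^2(v_p-e_p^2)$, where $v_p$ is the variance of $F^{\Lambda_p}$. On the right,
$$\|[\Phi,\bar\Sigma]\|_F\le\frac{2b}{a}\|U-N\Sigma_1\|_F,\qquad E\|U-N\Sigma_1\|_F^2\le nb^2p^2.$$
The Cauchy–Schwarz inequality yields
$$v_p\le e_p^2+2(b^2/a)\sqrt{n/p}\;e_p.$$
Since $v_p$ has a positive limit, $\liminf e_p>0$. ∎

### 3.3. Proof of Theorem 1

**Proof of (i).** Put $s=(a+b)/2$ and $\beta_0=\eta/(16s)$. Choose $\tau\in(0,1/4)$ such that
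$$\frac{\tau(2L+\eta)}{1-2\tau}\le\min(a-\eta-L_0,\ L-b-\eta).\tag{3.4}$$
Since $\rho_n\le D$, we may assume $n\ge2/\tau$. Then $N=\lfloor\tau n\rfloor$ satisfies $\tau/2\le N/n\le\tau$.

Fix smooth functions $h,g:[0,1]\to[0,1]$. Let $h\not\equiv0$ be supported in $(0,\tau/2)$, and let $g$ vanish on $[0,\tau]$ with $\int g=1-2\tau$. For a $p\times p$ matrix $\beta$ and a symmetric matrix $Q$, define
$$c_t^{\beta,Q}=\frac s2\big\{(I+h(t)\beta)(I+h(t)\beta)^T+I\big\}+\frac{g(t)}{1-2\tau}Q.$$
Its integral is $sI+J(\beta)+Q$, where
$$J(\beta)=\frac s2\{h_1(\beta+\beta^T)+h_2\beta\beta^T\},\qquad h_j=\int_0^1h^j.$$

Suppose $\|\beta\|\le\beta_0$. Then $\|c_t^{\beta,Q}-sI\|\le\eta/8$ for $t\le\tau$, and $\|J(\beta)\|\le\tau\eta/8$. Suppose also that $A=sI+J(\beta)+Q$ lies in $\mathcal A^\eta$. For $t\ge\tau$, $c_t^{\beta,Q}$ is a convex combination of $sI$ and
$$A+\frac{2\tau(A-sI)-J(\beta)}{1-2\tau}.$$
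By (3.4), the whole path then lies in $\mathcal S[L_0,L]$.

*Step 1: two equally likely explanations of the early returns.* Let $\beta$ have i.i.d. $N(0,\epsilon^2/n)$ entries, for a fixed $0<\epsilon\le\beta_0/(2\sqrt{\bar y}+3)$. The first $N$ returns do not involve $Q$. Jointly with $\beta$, they can be represented as
$$x_\ell=\sqrt{s/2}\,\big\{W'_{\ell/n}-W'_{(\ell-1)/n}+n^{-1/2}(\beta z_\ell+\varepsilon_\ell)\big\},\qquad z_\ell=\sqrt n\int_{(\ell-1)/n}^{\ell/n}h\,dW'.$$
Here $W'$ is a Brownian motion, the $\varepsilon_\ell$ are standard Gaussian vectors, and $\beta,W',\varepsilon_1,\dots,\varepsilon_N$ are independent.

Let $\mathcal G=\sigma(W',x_1,\dots,x_N)$. Given $W'$, this is a linear regression with a Gaussian prior. Hence $\beta=\bar\beta+\gamma$, where $\bar\beta=E(\beta\mid\mathcal G)$ and, given $\mathcal G$, the rows of $\gamma$ are i.i.d. $N(0,V)$ with
$$V=\Big(n\epsilon^{-2}I+\sum_{\ell\le N}z_\ell z_\ell^T\Big)^{-1}.$$
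Set $\beta'=\bar\beta-\gamma$. Then
$$(\beta,\beta',x_1,\dots,x_N)\overset d=(\beta',\beta,x_1,\dots,x_N).\tag{3.5}$$

Because $J$ is quadratic, the difference $\Delta=J(\beta)-J(\beta')$ is linear in $\gamma$:
$$\Delta=sh_1(\Pi\gamma^T+\gamma\Pi^T),\qquad\Pi=I+(h_2/h_1)\bar\beta.$$
Thus $\Delta$ is exactly centered Gaussian given $\mathcal G$. Define
$$\mathcal E_0=\Big\{\|\bar\beta\|\le\tfrac12,\ \Big\|\sum_\ell z_\ell z_\ell^T\Big\|\le n\epsilon^{-2}\Big\}\in\mathcal G,\qquad\mathcal E_1=\{\|\beta\|\le\beta_0,\ \|\beta'\|\le\beta_0\}.$$
By (3.1), (3.5) and $\bar\beta=(\beta+\beta')/2$, we have $P(\mathcal E_1^c)\le2e^{-n}$ and $P(\mathcal E_0)\ge1-3e^{-n}\ge1/2$.

On $\mathcal E_1$, $\|\Delta\|\le\eta/4$. On $\mathcal E_0$, $V\ge\epsilon^2I/(2n)$ and, since $h_2\le h_1$, $\Pi\Pi^T\ge I/4$. So on $\mathcal E_0$, for symmetric $A$,
$$\operatorname{Var}(\langle A,\Delta\rangle\mid\mathcal G)=4s^2h_1^2\operatorname{tr}(A\Pi V\Pi^TA)\ge\frac{2t_0^2}{n}\|A\|_F^2,\qquad t_0=\frac{sh_1\epsilon}2.\tag{3.6}$$

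*Step 2: the later covolatility.* For $\Delta\in\mathcal A^\eta-\mathcal A^\eta$, choose measurably a pair $A(\Delta),B(\Delta)$ that attains $\omega^\circ_{\mathcal A^\eta}(\Delta)$. This is possible by compactness and the measurable maximum theorem. The event
$$\mathcal E=\mathcal E_1\cap\{\Delta\in\mathcal A^\eta-\mathcal A^\eta\}$$
is symmetric in $(\beta,\beta')$. On it, define
$$Q(\beta,\beta')=A(\Delta)-sI-J(\beta)=B(\Delta)-sI-J(\beta').$$

We construct two processes with $\Theta_t=(c_t^{\beta,Q})^{1/2}$. In both, $\beta$ is drawn at time $0$. At time $N/n$, $\beta'$ is drawn from its conditional law given $(\beta,x_1,\dots,x_N)$, using independent randomness.

On $\mathcal E$, the first process takes $Q=Q(\beta,\beta')$ and the second takes $Q=Q(\beta',\beta)$. Off $\mathcal E$, both choose $Q$ so that $\Sigma$ equals a fixed element of $\mathcal A$. If $\|\beta\|>\beta_0$, they also use $0$ in place of $\beta$ from the start. Both processes are adapted and belong to $\mathcal P(\mathcal A^\eta)$.

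On $\mathcal E$, the first has $\Sigma=A(\Delta)$ and the second has $\Sigma=B(-\Delta)$. By (3.5), the law on $\mathcal E$ of $(x_1,\dots,x_n,\Delta)$ under the first process equals that of $(x_1,\dots,x_n,-\Delta)$ under the second. The two risks of any estimator therefore add up to at least
$$E\big\{d(\widehat T,T(A(\Delta)))+d(\widehat T,T(B(\Delta)));\ \mathcal E\big\},$$
computed under the first process. The triangle inequality gives
$$2R_n(\mathcal A^\eta)\ge E\{\omega^\circ_{\mathcal A^\eta}(\Delta);\ \mathcal E_1\}.\tag{3.7}$$

*Step 3: passing to the GOE.* Let $f(\Delta)=\omega^\circ_{\mathcal A^\eta}(\Delta)$ if $\|\Delta\|\le\eta/4$, and $f(\Delta)=D$ otherwise. By Lemma 1, for all $\Delta_+,\Delta_-$,
$$\omega^\circ_{\mathcal A^{\eta/2}}(\Delta_++\Delta_-)\le f(\Delta_+)+f(\Delta_-).$$

Fix $t\in[0,2t_0]$ and condition on $\mathcal G$, on the event $\mathcal E_0$. By (3.6), there is a centered Gaussian matrix $Z$, independent of $G$, such that both
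$$\Delta_\pm=tG/(2\sqrt n)\pm Z$$
have the conditional law of $\Delta$. Hence
$$E\,\omega^\circ_{\mathcal A^{\eta/2}}(tG/\sqrt n)\le2E(f(\Delta)\mid\mathcal G)\qquad\text{on }\mathcal E_0.$$
Integrating over $\mathcal E_0$ and using (3.7), we get
$$E\,\omega^\circ_{\mathcal A^{\eta/2}}(tG/\sqrt n)\le8R_n(\mathcal A^\eta)+8De^{-n},\qquad0\le t\le2t_0.\tag{3.8}$$

*Step 4: all scales at once.* Fix an integer $k\ge\max(1/(2t_0),4K/\eta)$, and suppose $\|G\|\le K\sqrt n$. For $r\in[0,1]$ and $t\in[0,1/k]$, write $r=k\{t+(r/k-t)\}$. Lemma 1 gives
$$\omega^\circ_{\mathcal A}(rG/\sqrt n)\le k\big\{\omega^\circ_{\mathcal A^{\eta/2}}(tG/\sqrt n)+\omega^\circ_{\mathcal A^{\eta/2}}(|r/k-t|G/\sqrt n)\big\}.$$
Average over $t$ and then take the supremum over $r$:
$$\omega_{\mathcal A}(G/\sqrt n)\le3k^2\int_0^{1/k}\omega^\circ_{\mathcal A^{\eta/2}}(tG/\sqrt n)\,dt.$$
The event $\|G\|>K\sqrt n$ contributes at most $2De^{-n}$ to $\rho_n(\mathcal A)$. Now (3.8) proves (i). ∎

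**Proof of (ii).** Apply Lemma 2 with $\theta=8L(2+3\bar y)$. Fix an integer $k>\max(\sigma,4\sigma K/\eta)$, and put $\Delta_\pm=\sigma G_\pm/(2k\sqrt n)$. By Lemma 3(i) and (3.1), with probability at least $1-5e^{-n}$,
$$S-\Sigma=k(\Delta_++\Delta_-),\qquad\|\Delta_\pm\|<\eta/8.\tag{3.9}$$
Since $\sigma/(2k)\le1$, we also have $E\,\omega^\circ_{\mathcal A^\eta}(\Delta_\pm)\le\rho_n(\mathcal A^\eta)$.

Let $\psi(B)=\omega^\circ_{\mathcal A^{\eta/2}}(B/k)$ if $\|B\|<k\eta/4$, and $\psi(B)=D$ otherwise. We may assume $D>0$. Choose $\widehat A\in\mathcal A$ with
$$\psi(S-\widehat A)\le\inf_{A\in\mathcal A}\psi(S-A)+De^{-n}.$$
Since $\psi$ is upper semicontinuous, this choice can be made measurably from a countable dense subset of $\mathcal A$.

Write $\widehat A-\Sigma=(S-\Sigma)-(S-\widehat A)$. Then
$$d(T(\widehat A),T(\Sigma))\le k\{\psi(S-\Sigma)+\psi(S-\widehat A)\}\le2k\psi(S-\Sigma)+kDe^{-n}.$$
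The first inequality is trivial if either value of $\psi$ equals $D$, and otherwise it follows from Lemma 1.

On the event (3.9), Lemma 1 also gives
$$\psi(S-\Sigma)\le\omega^\circ_{\mathcal A^\eta}(\Delta_+)+\omega^\circ_{\mathcal A^\eta}(\Delta_-).$$
Taking expectations proves (ii). ∎

**Proof of (iii).** If $y_0$ is small and $p\le y_0n$, then (3.1) and (3.9) show that $\|S-\Sigma\|\le\eta/2$ outside an event of probability $Ce^{-n/C}$. When this bound and (3.9) both hold, $S$ and $\Sigma$ lie in $\mathcal A^{\eta/2}$, and Lemma 1 gives
$$d(T(S),T(\Sigma))\le k\{\omega^\circ_{\mathcal A^\eta}(\Delta_+)+\omega^\circ_{\mathcal A^\eta}(\Delta_-)\}.$$
So the plug-in risk is at most $C\{\rho_n(\mathcal A^\eta)+De^{-n/C}\}$. Use this bound with $\eta/2$ in place of $\eta$, and then apply (i) to $\mathcal A^{\eta/2}$ with margin $\eta/2$. ∎

### 3.4. Proofs of Corollary 1 and Proposition 2

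**Proof of Corollary 1.** The first inequality in (i) is the mean value theorem. If $T$ is convex or concave, then
$$\max_\pm|T(A\pm\Delta)-T(A)|\ge|\langle\nabla T(A),\Delta\rangle|.$$
Apply this with $\Delta=\min(1,\eta/K)\,G/\sqrt n$ on the event $\|G\|\le K\sqrt n$. The $L^2$ norm of a seminorm of a Gaussian vector is at most a universal multiple of its mean. This event therefore carries at least half of $w(\mathcal A)$ for large $n$, which proves (i).

For (ii), Theorem 1 reduces the problem to finding the order of $\rho_n$ on every compact interval inside $(L_0,L)$. The exponential remainders are negligible. The linear target is covered by (i). The other targets are Lipschitz in spectral norm, so $\rho_n\le C\sqrt{p/n}$.

For the lower bounds, take $1/\alpha$ inside the interval and $\delta>0$ small. In each smooth case we compare the derivatives in direction $G$ at two base points $A$.

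- For $p^{-1}\log\det A$, take $A^{-1}=\alpha I\pm\delta\operatorname{sign}(G)$. The derivatives differ by $2\delta|G|_1$.
- For $u^TA^{-1}u$, take $A^{-1}=\alpha I\pm\delta(uv^T+vu^T)$ with a unit vector $v\perp u$. They differ by $4\alpha\delta|v^TGu|$.
- For the regression coefficient, take $A^{-1}=\alpha I\pm\delta(e_1v^T+ve_1^T)$ with a unit vector $v\perp e_1,e_2$. The derivatives are $(\alpha e_1\pm\delta v)^TGe_2$.

Choose $v$ to maximize the difference. In each case, with probability at least $1/2$, we have $\|G\|\le C\sqrt p$ and one of the two derivatives has size at least $c\sqrt p$. The Taylor remainder for a perturbation $\Delta$ is at most $C\|\Delta\|^2$. Taking $\Delta=tG/\sqrt n$ with $t$ a small constant gives
$$\rho_n\ge ct\sqrt{p/n}-Ct^2p/n\ge c'\sqrt{p/n}.$$

For $\lambda_{\max}$ and $F^\Sigma$, compare $I/\alpha$ with $I/\alpha\pm\Delta$. For one of the signs, the change is at least $|\Delta|_1$. ∎

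**Proof of Proposition 2.** Outside an exponentially unlikely event,
$$T(S)-T(\Sigma)=-\xi^T(S-\Sigma)\xi+O(\|S-\Sigma\|^2),\qquad\xi=\Sigma^{-1}u.$$
The vector $\xi$ belongs to an $\mathcal F_0$-measurable list of $m$ bounded vectors, and each $G_\pm$ in Lemma 2 is independent of $\mathcal F_0$. The Gaussian maximal inequality and (3.1) bound the mean absolute value of the first term by $C\sqrt{\min(\log m,p)/n}$. The second term contributes at most $Cp/n\le C/\sqrt n$.

For the lower bound, use Step 1 of Section 3.3 with a small $\eta\le(b-a)/2$, and put $\delta=\eta/4$. Let $k=\min(\lfloor\log_2m\rfloor,p-1)$, and fix orthonormal vectors $u_1,\dots,u_k\perp u$. For each of the $2^k$ vectors $v=k^{-1/2}\sum_j\pm u_j$, set
$$Q_v=\delta(uv^T+vu^T),\qquad\xi_v=(sI+Q_v)^{-1}u=\frac{su-\delta v}{s^2-\delta^2}.$$

On $\mathcal E_1$, take $Q=Q_v$ for the first $v$ that maximizes $|\xi_v^T\Delta\xi_v|$. Off $\mathcal E_1$, take a fixed $v$, again using $0$ in place of $\beta$ if $\|\beta\|>\beta_0$. This process belongs to the stated class, and $Q$ is symmetric in $(\beta,\beta')$. The argument for (3.7) and a Taylor expansion bound twice the minimax risk from below by
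$$E\max_v|\xi_v^T\Delta\xi_v|-C\epsilon^2p/n-Ce^{-n/2},$$
where $C$ does not depend on $\epsilon$.

By (3.6) and Jensen's inequality, the first term is at least $t_0E\max_v|\xi_v^TG\xi_v|/(2\sqrt n)$. Comparing $v$ with $-v$ gives
$$E\max_v|\xi_v^TG\xi_v|\ge c\,E\max_vv^TGu=c\sqrt{2k/\pi}.$$
Since $t_0$ is proportional to $\epsilon$ and $p/n\le n^{-1/2}$, a small fixed $\epsilon$ gives the lower bound $c\sqrt{k/n}$. ∎

### 3.5. Proof of Theorem 2

By (3.3), $p^{-1}\operatorname{tr}S$ is uniformly consistent for $p^{-1}\operatorname{tr}\Sigma$. This proves sufficiency.

Suppose that a consistent estimator exists. Since $\varphi$ is bounded, truncating the estimator gives $R_n(\mathcal S[L_0,L])\to0$ for $T(A)=\varphi(F^A)$. By Theorem 1(i),
$$\rho_n(\mathcal S[a,b])\to0\qquad\text{whenever }L_0<a<b<L.\tag{3.10}$$
For a random variable $\xi$, write $\varphi(\xi)$ for the value of $\varphi$ at its law.

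**Claim 1.** *Let $\zeta$ be a semicircle variable on $[-2,2]$, jointly distributed with $\xi$ in any way, and let $0<t<\sqrt y$. If $\xi$ and $\xi+t\zeta$ take values in a compact subset of $(L_0,L)$, then $\varphi(\xi+t\zeta)=\varphi(\xi)$.*

*Proof.* Take $p$ independent copies $(\xi_j,\zeta_j)$, and relabel them so that the $\zeta_j$ increase. Let $g_1\le\dots\le g_p$ be the eigenvalues of $G/\sqrt p$, with orthonormal eigenvectors $v_j$. Then $\max_j|g_j-\zeta_j|\to0$ in probability. Put
$$B=\sum_j\xi_jv_jv_j^T,\qquad A=B+tG/\sqrt p.$$
Their spectral distributions converge in probability to the laws of $\xi$ and $\xi+t\zeta$.

For suitable $a,b$, both matrices lie in $\mathcal S[a,b]$ with probability tending to one. Also $A-B=rG/\sqrt n$ with $r=t\sqrt{n/p}\le1$ for large $n$. The claim follows from (3.10). ∎

Now let $\xi_0\sim H$, where $H$ is supported in $[a,b]\subset(L_0,L)$. With independent semicircle variables $\zeta_j$ and a small $t$, define
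$$\xi_{j+1}=\xi_j+2t\zeta_j\mathbf 1\{a<\xi_j<b\}.$$
Each step is the sum of two steps of the kind in Claim 1. First add $t\zeta_j$. Then add $t\zeta_j$ again if $a<\xi_j<b$, and add $-t\zeta_j$ otherwise. By symmetry and independence, the second increment is also $t$ times a semicircle variable. All values stay in $[a-6t,b+6t]$. Hence $\varphi(\xi_j)=\varphi(H)$ for every $j$.

The sequence $(\xi_j)$ is a bounded martingale, and it stops almost surely in $[a-4t,a]\cup[b,b+4t]$. Let $j\to\infty$ and then $t\to0$. By continuity, $\varphi(H)$ equals the value of $\varphi$ at the law on $\{a,b\}$ with the same mean as $H$.

The same conclusion applies to the point mass at that mean, so $\varphi$ takes the same value at $H$ and at this point mass. Continuity extends the identity to all $H$ on $[L_0,L]$. ∎

### 3.6. Proof of Theorem 3

By scaling, take $L=1$.

*Upper bound.* Apply Lemma 2 with $\theta=(1+\delta)/2$. On the exceptional event, use Lemma 3(ii), (3.3) and the Cauchy–Schwarz inequality. Uniformly over $\mathcal P$,
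$$E\,d_q(F^S,F^\Sigma)\le E|S-\Sigma|_q\le\sqrt{(1+\delta)/n}\;E|G|_q+Cp\,e^{-c(\delta)n/2}.$$
Now $E|G|_q\sim\kappa_q\sqrt p$, and $\delta$ is arbitrary.

*Lower bound.* Fix $s\in(L_0,1)$ and $\tau\in(0,1)$. Put $N=\lfloor(1-\tau)n\rfloor$, $\nu=\lceil\sqrt{np}\rceil$ and $k=N+\nu$. Let $c_t=\Sigma_1$ for $t<N/n$, where $\Sigma_1^{-1}$ is Wishart with $\nu$ degrees of freedom and scale $(s\nu)^{-1}I$. Define
$$\Psi=\frac1k\Big(s\nu I+n\sum_{\ell\le N}x_\ell x_\ell^T\Big),\qquad V=\Psi^{1/2}\Sigma_1^{-1}\Psi^{1/2}.$$
By conjugacy, $kV$ is a standard Wishart matrix with $k$ degrees of freedom, independent of $x_1,\dots,x_N$.

Let $V'$ have the eigenvectors of $V$, with the eigenvalues assigned in reverse order. By rotation invariance, $V'$ has the law of $V$. Put $\Sigma_2=\Psi^{1/2}(V')^{-1}\Psi^{1/2}$. Then $(\Sigma_2,(x_\ell)_{\ell\le N})$ has the same law as $(\Sigma_1,(x_\ell)_{\ell\le N})$.

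Since $p=o(\nu)$, each of $\Sigma_1,\Sigma_2,\Psi$ equals $sI+o_P(1)$ in spectral norm. The eigenvalues of $\sqrt{k/p}\,(V-I)$ approach the semicircle quantiles, which are symmetric about zero. It follows that
$$|\Sigma_1-\Sigma_2|_q=(2s\kappa_q+o_P(1))\sqrt{p/k}.$$

For $j=1,2$, define process $j$ by continuing with
$$c_t=sI-\frac{N}{n-N}(\Sigma_j-sI),\qquad t\ge N/n.$$
In either period, replace a value outside $\mathcal S[L_0,1]$ by $sI$. This happens with probability $o(1)$. Both processes then belong to $\mathcal P$, and the laws of their returns are within $o(1)$ in total variation.

With probability tending to one, process 1 has $\Sigma=sI$ and process 2 has $\Sigma=sI+(N/n)(\Sigma_1-\Sigma_2)$. Since $\nu=o(n)$, under process 2
$$d_q(F^\Sigma,F^{sI})=2r_n(1+o_P(1)),\qquad r_n=s\kappa_q\sqrt{(1-\tau)p/n}.$$

For any estimator, put $U=\min\{d_q(\widehat F,F^{sI}),2r_n\}$. Its risk under process 1 is at least $E_1U-o(r_n)$. By the triangle inequality, its risk under process 2 is at least $2r_n-E_2U-o(r_n)$. Since $|E_1U-E_2U|=o(r_n)$, one of the two risks is at least $r_n(1-o(1))$. Let $s\uparrow1$ and $\tau\downarrow0$. ∎

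## 4. Conclusion and discussions

For bounded adapted covolatility, we have shown that:

- the minimax risk for any continuous function of the ICV matrix is governed by its Gaussian modulus;
- when $p/n$ is below a constant, the RCV plug-in estimator attains the optimal rate for every such function;
- when $p/n\to y>0$, no continuous feature of the spectral distribution other than its mean can be estimated consistently;
- when $p\to\infty$ and $p/n\to0$, no correction of the RCV eigenvalues improves even the minimax constant.

The corrections reviewed in Section 1.2 therefore depend essentially on their additional assumptions. By Proposition 1, those assumptions cannot be fully checked from the returns.

These are worst-case results. The least favorable processes react to returns at the observation frequency, and faster rates are possible when feedback is limited, as Proposition 2 illustrates. The theorem also requires a parameter set with interior, so it does not conflict with the gains from thresholding under sparsity. Characterizations for structured parameter sets, for $p/n\to\infty$ and for noisy observations are not obtained here.
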